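# The Online Cost of Moving Data That Accumulates

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user who aggregates geo-dispersed data in one data center must carry all retained data along whenever that center changes, so each upload raises the price of later moves. The online algorithms of Zhang et al. for this problem have competitive ratios that depend on the input and can be unbounded. We ask for the best ratio that holds for all networks, data volumes and retention policies. Suppose that latencies form a metric, that migrating a byte costs β times as much as forwarding it, and that processing charges are equal across data centers. For β ≥ 1/3, the optimal deterministic ratio is exactly $1+2(\sqrt\beta+\sqrt{1+\beta})^2$. For β ≥ 1/10, the optimal randomized ratio against an oblivious adversary is exactly $1+2\min_{\rho>1}((1+\beta)\rho-1)/\ln\rho$. At β = 1 these values are $7+4\sqrt2\approx12.66$ and about 9.62. No finite lookahead improves them. For arbitrary fixed per-byte processing prices, we give a deterministic $O(\beta+1/\beta)$-competitive algorithm.**

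***Index Terms*—Cloud Computing, Data Migration, Online Algorithms, Lower Bounds**

## I. Introduction

Many analytics applications collect data at scattered sites and process it in a single data center, together with some of its history. As the active sites change, so does the best data center. Zhang et al. [1] modeled the resulting trade-off between uploading to a distant center and migrating to a closer one. They proposed online lazy migration (OLM) and randomized fixed horizon control (RFHC).

Both guarantees depend on the input. The ratio of OLM is proportional to the largest ratio between the non-migration costs of two decisions in one slot. The ratio of RFHC requires a positive floor on the cost per retained byte per slot. Without these conditions, both algorithms have unbounded ratios on two data centers (Sec. VIII).

The model has a feature that neither analysis uses: *the object being migrated consists of the earlier requests*. This hurts an online algorithm, because a postponed move becomes more expensive. It also helps, because the offline optimum had to upload every byte that makes the move expensive. We ask what competitive ratio results from these two effects.

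We assume metric latencies and a migration price equal to β times the forwarding cost. Define

$$A_D=(\sqrt\beta+\sqrt{1+\beta})^2,\qquad A_R=\min_{\rho>1}\frac{(1+\beta)\rho-1}{\ln\rho},$$

and let $R_D=1+2A_D$ and $R_R=1+2A_R$. Our contributions are the following.

▷ For the cost of upload and migration, we give a deterministic $R_D$-competitive algorithm when β ≥ 1/3. When β ≥ 1/10, we give a randomized algorithm that is $R_R$-competitive against an oblivious adversary. Both allow any number of data centers, link capacities, arbitrary batch sizes and unannounced deletions.

▷ We prove the lower bounds $R_D$ and $R_R$ for every β > 0, over the class of all networks. They apply to all online algorithms, even with finite lookahead. The two algorithms are therefore optimal in the stated ranges.

▷ We show that each ratio survives time-varying processing charges that differ across data centers by a factor no larger than that ratio. For fixed per-byte prices with unlimited spread, we obtain ratio $O(\beta+1/\beta)$.

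Sec. II reviews earlier work and Sec. III states the problem. Sec. IV reduces it to a fluid problem. Sec. V presents the algorithms, Sec. VI the lower bounds, and Sec. VII the treatment of prices. Sec. VIII compares guarantees and Sec. IX concludes.

## II. Related Work

The closest classical problem is page migration [2], in which the migrated object has a fixed size. In general metrics, Move-To-Min is 7-competitive [3]. For large pages, Move-To-Local-Min is 4.086-competitive [4], and adaptive phase lengths give ratio 4 [5]. The best published deterministic lower bound that we know is $3+\Omega(1)$ [6]. Westbrook [7] obtains a randomized ratio approaching 2.618.

Several extensions are known. When distances change over time, the ratio depends on the page size and the number of nodes [8]. Coester et al. [9] treat batches of requests and $k$ movable centers, with randomized ratio $O(k)$. Metrical task systems [10] and online optimization with predictions [11] allow more general service costs. In none of these models do the requests add to the weight of the object being moved.

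We use several ideas from this literature:

- The rule for choosing a destination is that of Move-To-Local-Min [4].
- Random migration times appear in [7]. Geometric thresholds with a random offset, and hard inputs of harmonic shape, come from search and online bidding [12], [13].
- Simulating a batch in continuous time also appears in [9].
- Geometrically shrinking distances are used in [5] for a lower bound against algorithms with fixed phase length.
- Sec. VII combines Move-To-Min with a doubling search of the kind used for multislope ski rental [14].

The new elements are reductions that remove deletions and batching without loss, the analysis under growing volume, and lower bounds that match this analysis against unrestricted algorithms.

## III. The Data Migration Problem

### A. System Model

We follow [1]. A byte travels from its source to a gateway, crosses a capacitated link into some data center, and is forwarded to the aggregation center. It pays a nonnegative bandwidth charge on the link, plus a cost proportional to the latency of its path.

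We assume that all latencies are distances in one metric space, where sources and gateways may share locations with other nodes. We also assume that every slot has a feasible routing. Let $\mathcal K$ be the finite set of data centers and $d(i,k)$ the per-byte forwarding cost, which is a metric on $\mathcal K$.

In slot $t$ the sources produce a total volume $m_t\ge0$. Write $m_tg_t(k)$ for the minimum cost of uploading it to center $k$. This is the value of a linear program [1]. If $m_t>0$, then $g=g_t$ satisfies

$$|g(i)-g(k)|\le d(i,k)\le g(i)+g(k)\qquad(i,k\in\mathcal K).\tag{1}$$

For the first inequality, keep the link flows and change only the last hop. For the second, note that each byte pays at least for the distance from its source to its destination, and apply the triangle inequality at each source.

We call a function satisfying (1) a *profile*. Such functions are also known as Katětov functions. Profiles are nonnegative, and an average of profiles is a profile. Our upper bounds use no other property of routing.

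### B. Problem Formulation

Let $H_t$ be the volume of history carried into slot $t$. We require only

$$H_1=0,\qquad 0\le H_{t+1}\le H_t+m_t.\tag{2}$$

This covers the age-dependent weights of [1], including sliding windows. *Full retention* means that $H_{t+1}=H_t+m_t$ for all $t$.

**Costs.** A schedule $y=(y_1,\dots,y_T)$ of aggregation centers has upload, migration and processing costs

$$U(y)=\sum_t m_tg_t(y_t),\quad M(y)=\beta\sum_{t\ge2}H_t\,d(y_{t-1},y_t),\quad P(y)=\sum_t\Psi_t(y_t).$$

Here $\Psi_t\ge0$ is the charge for storage and computation. We take $\Psi_t=0$ until Sec. VII.

**Online algorithms.** An online algorithm sees $H_t,m_t,g_t$ and then chooses $y_t$. With lookahead $l$, it also sees the next $l$ slots. It is $c$-competitive if, on every input fixed in advance, its expected cost is at most $c$ times the cost of every schedule. Our upper bounds need no additive constant. Our lower bounds hold even if an additive constant depending on the network is allowed.

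## IV. Reduction to a Fluid Problem

Call an instance *normal* if it has full retention and $m_1=1$. We first show that normal instances are the hardest.

**Lemma 1.** *Suppose that, on normal instances, an online algorithm has expected cost at most $c_1U(x)+c_2M(x)$ for every schedule $x$. Then some online algorithm has this guarantee on all instances, and it is deterministic if the first one is. The same holds with a further term $c_3P(x)$ when $\Psi_t(k)=(H_t+m_t)s(k)$ for a fixed function $s$.*

*Proof.* Migration is free when $H_t=0$, so such slots split the input into independent pieces. Slots with $H_t=m_t=0$ cost nothing. We may thus assume that $m_1>0$ and that $H_t>0$ for $t\ge2$. Define

$$V_0=0,\qquad V_1=1,\qquad V_t=V_{t-1}(1+m_t/H_t)\quad(t\ge2).$$

Run the given algorithm on the normal instance with batch sizes $V_t-V_{t-1}$ and the same profiles, and copy its decisions.

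Put $w_t=(H_t+m_t)/V_t$. Then $H_t=w_tV_{t-1}$ and $m_t=w_t(V_t-V_{t-1})$. Each real cost in slot $t$ is therefore $w_t$ times the simulated cost. By (2), $w_{t+1}=H_{t+1}/V_t\le w_t$.

Let $e_t$ be the algorithm's expected simulated cost in slot $t$, minus the simulated costs of $x$ in that slot weighted by the $c_i$. The guarantee applies to every prefix, so $\sum_{t\le\tau}e_t\le0$ for all $\tau$. With $w_{T+1}=0$,

$$\sum_tw_te_t=\sum_\tau(w_\tau-w_{\tau+1})\sum_{t\le\tau}e_t\le0.\qquad\square$$

Now consider a normal instance with cumulative volumes $V_t$. We use volume as a continuous clock and set $f_v=g_t$ for $v\in(V_{t-1},V_t]$.

A *trajectory* is a left-continuous step function $Y:[0,V_T]\to\mathcal K$. Its *fluid cost* is $\int_0^{V_T}f_v(Y(v))\,dv$, plus $\beta v\delta$ for each jump of length $\delta$ at volume $v$. A schedule $x$ gives a trajectory $X$ equal to $x_t$ on $(V_{t-1},V_t]$, with $X(0)=x_1$. Its upload cost is $U(x)$ and its jump cost is at most $M(x)$.

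Conversely, given $Y$, we choose $y_t$ to minimize

$$m_tg_t(k)+\beta V_{t-1}\,d(Y(V_{t-1}),k)+\beta V_t\,d(k,Y(V_t))\tag{3}$$

over $k\in\mathcal K$. This rule is online whenever $Y(V_t)$ is known in slot $t$.

**Lemma 2.** *The cost of this schedule is at most the fluid cost of $Y$.*

*Proof.* Bound $d(y_{t-1},y_t)$ by the path through $Y(V_{t-1})$. This shows that the schedule costs at most the sum of the minima in (3).

If $m_t=0$, the minimum is zero. Otherwise, evaluate (3) at $k=Y(u)$ with $u$ uniform in $(V_{t-1},V_t]$. The first term has expectation $\int_{V_{t-1}}^{V_t}f_v(Y(v))\,dv$. Bound the two distances by the jumps of $Y$. A jump of length $\delta$ at $v\in[V_{t-1},V_t)$ contributes in expectation

$$\beta\delta\left(V_{t-1}\frac{V_t-v}{m_t}+V_t\frac{v-V_{t-1}}{m_t}\right)=\beta v\delta.$$

The minimum is at most the expectation, and summing over $t$ proves the lemma. □

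## V. Two Online Algorithms

### A. The Volume-Paced Migration (VPM) Algorithm

VPM reconsiders its location each time the simulated volume grows by a factor $\rho>1$. Put

$$C=(1+\beta)\rho-1.$$

We use *checkpoints* $v_n=v_1\rho^{n-1}$ for $n\ge1$, where $1<v_1\le\rho$, and a profile $G_n$ at each checkpoint. The trajectory starts at a minimizer $a_0$ of $g_1$. At $v_n$ it jumps to

$$a_n\in\arg\min_k\{\beta\,d(a_{n-1},k)+C\,G_n(k)\}.\tag{4}$$

VPM takes $v_1=\rho$ and lets $G_n$ be the average of $f_v$ over $(v_n/\rho,v_n]$. Alg. 1 includes both reductions of Sec. IV.

**Algorithm 1** Volume-Paced Migration (restarted whenever $H_t=0$)

```
1: First nonempty slot: a = argmin g_1; y_1 = a; V = 1; v = ρ;
2: for each later slot t do
3:     V' = V(1 + m_t/H_t); a_old = a;
4:     while v < V' do
5:         G = average profile over the volumes (v/ρ, v];
6:         a = argmin_k { β d(a,k) + C G(k) }; v = ρv;
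7:     y_t = argmin_k { (V'−V) g_t(k) + βV d(a_old,k) + βV' d(k,a) };
8:     V = V';
```

The next lemma serves both algorithms. Write $v^+$ for the first checkpoint strictly greater than $v$.

**Lemma 3.** *On a normal instance, for any $v_1\in(1,\rho]$, any profiles $G_n$ and any schedule $x$, the trajectory $Y$ defined by (4) has fluid cost at most*

$$U(x)+2Cg_1(x_1)+2C\sum_{v_n<V_T}v_nG_n(X(v_n))+\sum_{(v,\delta)}\big((1+\beta)v^+-v\big)\delta.\tag{5}$$

*The last sum is over the positions and lengths of the jumps of $X$.*

*Proof.* For $v\ge1$, use the nonnegative potential

$$\Phi=\big((1+\beta)v^+-v\big)\,d(Y,X).$$

If both trajectories jump at the same volume, we process the jump of $Y$ first.

*Start.* On $[0,1]$, $Y$ pays $g_1(a_0)\le g_1(x_1)$. By (1), the initial potential is at most $C\,d(a_0,x_1)\le2Cg_1(x_1)$.

*Between jumps and checkpoints.* The potential falls at rate $d(Y,X)$. By (1), $Y$ pays at rate at most $f_v(X)+d(Y,X)$. Its amortized rate is thus at most $f_v(X)$.

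*A jump of $X$.* The potential rises by at most $((1+\beta)v^+-v)\delta$.

*A checkpoint.* The coefficient in $\Phi$ changes from $\beta v_n$ to $Cv_n$. With $z=X(v_n)$, (1) and (4) give

$$\begin{aligned}\beta d(a_{n-1},a_n)+Cd(a_n,z)&\le\beta d(a_{n-1},a_n)+CG_n(a_n)+CG_n(z)\\&\le\beta d(a_{n-1},z)+2CG_n(z).\end{aligned}$$

Multiplying by $v_n$ shows that the amortized cost of the jump is at most $2Cv_nG_n(z)$.

Adding the four contributions gives (5). □

**Theorem 1.** *For every schedule $x$, VPM has cost at most*

$$\Big(1+\frac{2C\rho}{\rho-1}\Big)U(x)+\Big(1+\frac{2C}{\beta}\Big)M(x).\tag{6}$$

*For β ≥ 1/3 and $\rho=1+\sqrt{\beta/(1+\beta)}$, it is $R_D$-competitive. For β < 1/3 and $\rho=1/(1-\beta)$, it is $(1+4/(1-\beta))$-competitive.*

*Proof.* By Lemmas 1 and 2, it suffices to bound (5). Put $A=C\rho/(\rho-1)$ and $v_0=1$. For $u\in(v_{n-1},v_n]$, (1) shows that $f_u(X(v_n))$ exceeds $f_u(X(u))$ by at most the total length of the jumps of $X$ in $[u,v_n)$. Averaging over $u$,

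$$Cv_nG_n(X(v_n))\le A\int_{v_{n-1}}^{v_n}f_u(X(u))\,du+A\sum_{(v,\delta):\,v_{n-1}\le v<v_n}(v-v_{n-1})\delta.$$

Since $C\le A$, the upload terms in (5) add up to at most $(1+2A)U(x)$.

The length of a jump at $v\in[v_{n-1},v_n)$ has total coefficient at most

$$(1+\beta)v_n-v+2A(v-v_{n-1}).$$

This is affine in $v$. It equals $Cv_{n-1}$ at the left endpoint and $(\beta+2C)v_n$ at the right endpoint, so it is at most $(\beta+2C)v$ throughout. As $X$ pays $\beta v$ per unit length, (6) follows.

The first choice of $\rho$ gives $C=\beta+\sqrt{\beta(1+\beta)}$ and $A=C^2/\beta=A_D$. For β ≥ 1/3 we have $C\ge1$, so $C/\beta\le A_D$. The second choice gives $A=C/\beta=2/(1-\beta)$. □

### B. The Randomized Volume-Paced Migration (RVPM) Algorithm

RVPM shifts the checkpoints at random. The profile at a checkpoint then serves as a random sample of the input, and no averaging is needed.

**Algorithm 2** Randomized Volume-Paced Migration

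```
Let ρ attain the minimum in the definition of A_R.
Run Algorithm 1 with two changes:
    line 1: v = ρ^ξ, with ξ uniform in (0,1];
    line 5: G = f_v, the profile at volume v.
```

**Theorem 2.** *For β ≥ 1/10, RVPM is $R_R$-competitive against an oblivious adversary.*

*Proof.* Put $L=\ln\rho$, so that $A_R=C/L$. The quotient defining $A_R$ diverges at both ends of $(1,\infty)$, so its derivative vanishes at the minimizer. This gives

$$A_R=(1+\beta)\rho,\qquad L=1-1/A_R<1.\tag{7}$$

The logarithms of the checkpoints form a uniformly shifted grid of spacing $L$. Hence

$$\mathbb E\sum_{v_n<V_T}v_nf_{v_n}(X(v_n))=\frac1L\int_1^{V_T}f_v(X(v))\,dv,\qquad \mathbb E[v^+]=\frac{\rho-1}{L}\,v\quad(v\ge1).$$

Substitute these into (5), use $C\le A_R$, and apply Lemmas 1 and 2. The expected cost is at most

$$R_R\,U(x)+\frac Q\beta M(x),\qquad Q=\frac{(1+\beta)(\rho-1)}L-1=A_R-1-\frac\beta L.\tag{8}$$

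It remains to prove $Q\le\beta R_R$. Since $A_R=1/(1-L)$, this is equivalent to

$$\beta\ge\frac{L^2}{1+2L-L^2}.\tag{9}$$

The right side increases on $(0,1)$. For $L\le3/8$ it is at most $9/103<1/10$, so (9) holds. For $L>3/8$, (7) gives

$$\beta\ge\ln(1+\beta)=-\ln(1-L)-L\ge L^2\Big(\frac12+\frac L3\Big).$$

In this range $(\frac12+\frac L3)(1+2L-L^2)\ge\frac58\cdot\frac{103}{64}>1$, so (9) holds again. □

## VI. Two Matching Lower Bounds

### A. Hierarchical Networks

Take a rooted tree whose levels have strictly decreasing heights, with all leaves at height zero. The leaves are the data centers, and $d(i,k)$ is twice the height of their lowest common ancestor. This distance is an ultrametric, so for all $D>0$,

$$d(k,x)\ge D>d(k',x)\quad\Longrightarrow\quad d(k,k')\ge D.\tag{10}$$

Each tree node $q$, of height $h$, hosts a source and a gateway. It is joined to every leaf below it by a link of length $h$. These links shorten no distance between leaves. All latencies are shortest-path distances, bandwidth charges are zero, and capacities are unlimited. For any leaf $x$ below $q$, the profile of this source is

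$$g^q(k)=\begin{cases}h&\text{if $k$ is below $q$,}\\h+d(k,x)&\text{otherwise.}\end{cases}\tag{11}$$

Thus a source identifies a cluster of data centers but favors none within it. Both lower bounds use these networks with full retention.

**Lemma 4.** *Under full retention, a lower bound for algorithms without lookahead also holds for every fixed lookahead $l$.*

*Proof.* Insert $l$ empty slots after each batch. When it serves a batch, the algorithm then sees no later batch. The retained volume is constant between batches. By the triangle inequality, the moves made there can be merged into one move at the next batch at no extra cost. This yields an algorithm without lookahead for the original input, whose optimum is unchanged by the padding. □

### B. Deterministic Algorithms

The adversary reveals smaller and smaller clusters. It chooses their sizes so that the algorithm loses ground both by waiting and by moving.

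**Theorem 3.** *For every β > 0 and $c<R_D$, there is a finite network on which no deterministic algorithm with finite lookahead is $c$-competitive.*

*Proof.* By Lemma 4 we ignore lookahead. Increasing $c$ if necessary, write $c=1+2A$ with $\beta<A<A_D$.

*Parameters.* For $b>\beta$ and $u=b-\beta$,

$$\frac{b(b+1)}{b-\beta}=1+2\beta+u+\frac{\beta(1+\beta)}u\ge A_D>A.$$

Hence $b-\beta<b\min\{1,(b+1)/A\}$ on $[\beta,A]$. By compactness, there is $\varepsilon\in(0,1/2)$ such that the function

$$\gamma(b)=\min\Big\{1-\varepsilon,\ \frac{b+1-2\varepsilon}A\Big\}$$

satisfies

$$b-\beta+\varepsilon\le(b-\varepsilon)\gamma(b)\qquad(\beta\le b\le A).\tag{12}$$

Let $b_j=A-j\varepsilon$, and let $n$ be the first index with $b_n<\beta$. Put $\gamma_j=\gamma(b_j)$ for $j<n$, and $\gamma_n=0$. Then $1>\gamma_0\ge\dots\ge\gamma_{n-1}>0$.

The network is a complete binary tree. Its level heights are zero and all products $\prod_{j\in J}\gamma_j$ with $J\subseteq\{0,\dots,n-1\}$. The root has height 1.

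*Invariant.* The adversary sends unit batches from a node $q$ that only moves down the tree. By (11), staying at any leaf below $q$ from the start would have cost the same amount so far. Let $B$ be $c$ times that amount, minus the algorithm's cost so far. It suffices to make $B$ arbitrarily negative.

Let $H$ be the volume sent so far. At the start of stage $j=0,\dots,n$ there will be a number $D>0$ such that:

1. $D/2$ is a product of some of $\gamma_0,\dots,\gamma_{j-1}$, and $q$ has height $\gamma_jD/2$;
2. the algorithm is *far*, meaning at distance at least $D$ from every leaf below $q$;
3. $B\le b_jHD$.

To begin, send $\Lambda\ge(1+\beta)/\varepsilon$ batches from the root, so that $B\le2A\Lambda$. Set $D=2$ and descend to height $\gamma_0$ through a child whose subtree does not contain the algorithm. The invariant holds for $j=0$.

*Stage $j<n$.* Send batches from $q$ until the algorithm serves one from a center that is not far, or the volume has doubled. Let $H$ and $H'$ be the volumes at the start and end of the stage. A far center is not below $q$. By (11), each batch served from a far center therefore changes $B$ by at most

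$$(c-1)\frac{\gamma_jD}2-D=(A\gamma_j-1)D\le(b_j-2\varepsilon)D.$$

*Case 1: the algorithm stays far.* Then $H'=2H$, and the stage ends with

$$B\le b_jHD+(b_j-2\varepsilon)HD=b_{j+1}H'D.$$

Keep $D$ and descend, if necessary, to height $\gamma_{j+1}D/2$. The invariant holds for $j+1$.

*Case 2: the algorithm ceases to be far in the last slot.* By (10), its move costs at least $\beta(H'-1)D$. Its last upload saves at most $D$ against the estimate above. Using $1+\beta\le\varepsilon H'$ and (12), the stage ends with

$$B\le b_jH'D+D-\beta(H'-1)D\le(b_j-\beta+\varepsilon)H'D\le b_{j+1}H'\gamma_jD.$$

Set $D'=\gamma_jD$, which is twice the height of $q$. Descend to height $\gamma_{j+1}D'/2$ through a child of $q$ whose subtree does not contain the algorithm. Every leaf in that subtree is at distance at least $D'$ from the algorithm. The invariant holds for $j+1$ with $D'$.

*Stage $n$.* Now $q$ is a leaf, so its batches cost nothing to the schedule that stays at $q$. Keep sending them. If the algorithm stays far forever, $B$ tends to $-\infty$. Otherwise it pays at least $\beta HD$ to move, after which

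$$B\le(b_n-\beta)HD\le-2(\beta-b_n)\Lambda\prod_{j<n}\gamma_j.$$

The network does not depend on $\Lambda$, so a large $\Lambda$ defeats any additive constant. □

### C. Randomized Algorithms

Against randomization, the clusters shrink in inverse proportion to the accumulated volume.

**Theorem 4.** *For every β > 0 and $c<R_R$, there is a finite network on which no randomized algorithm with finite lookahead is $c$-competitive against an oblivious adversary.*

*Proof.* By Lemma 4 we ignore lookahead. By averaging over the algorithm's random choices, it suffices to give an input distribution that is hard for every deterministic algorithm.

Take an $N$-ary tree with levels numbered $n_0,\dots,n+1$. Level $j\le n$ has height $1/j$, and level $n+1$ consists of the leaves. Choose a uniformly random root-to-leaf path $q_{n_0},\dots,q_{n+1}=x$.

Number the slots $n_0,\dots,n+1$, and let the batch of slot $t$ come from $q_t$. The first batch has volume $n_0$, the last has a very large volume, and the others have volume 1. Thus $H_t=t-1$ for $t>n_0$.

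Staying at $x$ costs

$$S=1+\sum_{t=n_0+1}^n\frac1t\le1+\ln(n/n_0).$$

By (11), every schedule pays at least as much as this one in each slot. Call the algorithm's cost minus $S$ its *excess*.

Let $j_t$ be the level of the lowest common ancestor of $y_t$ and $x$. When $y_t$ is chosen, $q_{t+1}$ is still uniform among $N$ children. So, with probability at least $1-n/N$, we have $j_t\le t$ for all $t\le n$. We claim that on this event the excess is at least

$$2(1-\eta)A_R\ln(n/n_0),\qquad\text{where }\eta=\frac{1+\beta}{\beta n_0}<1.\tag{13}$$

If $y_{n+1}\ne x$, a large enough last batch ensures (13). Otherwise, put $t_0=n_0$ and let $t_{i+1}$ be the first slot $t>t_i$ with $j_t>t_i$. This sequence ends at $n+1$.

In each slot with $t_i<t<t_{i+1}$ we have $j_t\le t_i<t$. By (11), that slot's upload adds at least $2/t_i$ to the excess. Also, $j_{t_{i+1}-1}\le t_i<j_{t_{i+1}}$, so by (10) the move in slot $t_{i+1}$ has length at least $2/t_i$. With $\rho_i=t_{i+1}/t_i$, these contributions total at least

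$$\begin{aligned}\frac2{t_i}\big[(t_{i+1}-t_i-1)+\beta(t_{i+1}-1)\big]&=2\Big[(1+\beta)\rho_i-1-\frac{1+\beta}{t_i}\Big]\\&\ge2(1-\eta)\big[(1+\beta)\rho_i-1\big]\\&\ge2(1-\eta)A_R\ln\rho_i.\end{aligned}$$

The first inequality uses $(1+\beta)\rho_i-1\ge\beta$ and $t_i\ge n_0$. The second is the definition of $A_R$. Summing over $i$ proves (13).

The expected cost divided by $S$ is therefore at least

$$1+2A_R(1-\eta)\Big(1-\frac nN\Big)\frac{\ln(n/n_0)}{1+\ln(n/n_0)}.$$

This exceeds $c$ when $n_0$, then $n$, then $N$ are chosen large enough. The argument is unchanged if all volumes are multiplied by a common factor, which defeats any additive constant. □

Together, Theorems 1–4 show that **the optimal deterministic ratio is $R_D$ for β ≥ 1/3, and the optimal randomized ratio is $R_R$ for β ≥ 1/10.**

## VII. Data Centers with Different Prices

### A. Prices with Bounded Spread

The exact ratios do not require equal processing charges or an exactly proportional migration tariff.

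**Corollary 1.** *Suppose that $\Psi_t(i)\le\sigma\Psi_t(k)$ for all $t,i,k$. Then VPM is $\max\{R_D,\sigma\}$-competitive for β ≥ 1/3, and RVPM is $\max\{R_R,\sigma\}$-competitive for β ≥ 1/10. For β ≥ 1, this remains true if moving $z$ bytes from $i$ to $k$ has any cost $\phi_{ik}(z)$ with $z\,d(i,k)\le\phi_{ik}(z)\le\beta z\,d(i,k)$.*

*Proof.* Run the algorithms unchanged. Any schedules $x,y$ satisfy $P(y)\le\sigma P(x)$, which gives the first statement.

Under $\phi$, the algorithm pays at most $M(y)$ for migration, and $x$ pays at least $M(x)/\beta$. By (6) and (8), the migration cost of $x$ now has coefficient $\beta+2C$ or $Q$, respectively. Finally, $\beta+2C=3\beta+2\sqrt{\beta(1+\beta)}\le R_D$ and $Q\le A_R\le R_R$. □

The storage and computation prices in the constant-price experiments of [1], at their default values, have $\sigma<1.5$.

### B. Arbitrary Fixed Prices

Some restriction on $\Psi_t$ is necessary. After one batch, unrestricted charges encode any metrical task system on $\mathcal K$, for which no deterministic ratio below $2|\mathcal K|-1$ is possible [10]. We show that fixed prices suffice for a ratio independent of the network.

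Let $\Psi_t(k)=(H_t+m_t)s(k)$, with arbitrary prices $s(k)\ge0$. By Lemma 1, we need only consider normal instances.

**Algorithm 3** Price-Aware Migration

1. Set $\tau_0=1$ and $W_n=V_{\tau_n}$, where $\tau_{n+1}$ is the first slot $t$ with $V_t\ge2W_n$. Epoch $n$ consists of the slots in $[\tau_n,\tau_{n+1})$.
2. In slot $\tau_n$, choose an *anchor* $a_n$ minimizing $G_n$, the volume-weighted average profile of the slots in $(\tau_{n-1},\tau_n]$. Here $\tau_{-1}=0$.
3. Let $z(r)$ be a fixed cheapest center within distance $r$ of $a_n$. In slot $t$ of the epoch, aggregate at $z(r)$ for the smallest $r\in\{0\}\cup\{2^j:j\in\mathbb Z\}$ such that

$$s(z(r))\sum_{u=\tau_n}^tV_u\le W_nr.\tag{14}$$

The smallest radius exists. It is zero if $s(a_n)=0$. Otherwise, (14) fails for all small $r$ and holds for all large $r$. Within an epoch, the radius never decreases.

**Theorem 5.** *For every β > 0 and all fixed per-byte prices, Algorithm 3 combined with Lemma 1 is $\max\{41+76\beta,\ 96+50/\beta\}$-competitive.*

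*Proof.* Fix a schedule $x$ with costs $U,M,P$, and let $P_n$ be its processing cost in epoch $n$. Let $\Delta_n$ be the maximum of $d(a_n,x_t)$ in that epoch, and put $Z=\sum_nW_n\Delta_n$.

*Anchors.* By (1), $d(a_n,x_{\tau_n})\le2G_n(x_{\tau_n})$. The slots averaged in $G_n$ carry volume at least $W_n/2$. Hence

$$W_nd(a_n,x_{\tau_n})\le4\sum_{\tau_{n-1}<t\le\tau_n}m_tg_t(x_{\tau_n})\le4\sum_{\tau_{n-1}<t\le\tau_n}\big[m_tg_t(x_t)+H_td(x_{t-1},x_t)\big].$$

The last step uses (1) and the fact that a move in slot $t$ is preceded by volume $H_t$. Moves of $x$ later in the epoch carry volume at least $W_n$, so they add at most $M/\beta$ to $Z$ in total. Thus $Z\le4U+5M/\beta$.

*Radii.* Let $r_n$ be the last radius of epoch $n$. If $r_n>0$, then $r_n/2$ violates (14) in the epoch's last slot. Either $\Delta_n>r_n/2$, or $x$ stays within distance $r_n/2$ of $a_n$ and so $P_n>W_nr_n/2$. Therefore

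$$\sum_nW_nr_n\le2Z+2P.$$

*Costs.* The distinct radii used in epoch $n$ sum to at most $2r_n$. The volume is below $2W_n$ throughout the epoch, and so is the history carried into the next epoch.

By (14), processing in the epoch costs at most $2W_nr_n$. By (1), uploading costs at most $2W_n(r_n+\Delta_n)$ more than it does for $x$.

Bound each migration by a path through the anchors. The trips from and to $a_n$ have total length at most $4r_n$, and so cost at most $8\beta W_nr_n$. In slot $t=\tau_{n+1}$, the trip between anchors costs at most

$$\beta H_t\big(\Delta_n+d(x_{t-1},x_t)+\Delta_{n+1}\big).$$

Since $H_t\le\min\{2W_n,W_{n+1}\}$, these trips cost at most $M+3\beta Z$ in total.

The algorithm's cost is therefore at most

$$\begin{aligned}&U+M+(2+3\beta)Z+(4+8\beta)\sum_nW_nr_n\\&\quad\le U+M+(10+19\beta)Z+(8+16\beta)P\\&\quad\le(41+76\beta)U+(96+50/\beta)M+(8+16\beta)P.\qquad\square\end{aligned}$$

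We have not optimized these constants. With Theorem 4, they show that for β ≥ 1 the optimal ratio under arbitrary fixed prices is $\Theta(\beta)$, with or without randomization.

## VIII. Performance Comparison

This comparison is analytical, and we report no experiments. Table I evaluates the bounds.

**TABLE I.** Optimal worst-case ratios for upload and migration cost (rounded)

| β | 1/10 | 1/3 | 1 | 2 | 5 |
|---|---|---|---|---|---|
| Deterministic | between 4.72 and 5.45 | 7 | 12.66 | 20.80 | 44.91 |
| Randomized | 4.20 | 5.76 | 9.62 | 15.16 | 31.55 |

The corresponding ratios of OLM and RFHC are infinite. Take two centers at distance 1, each with a collocated source, under full retention and with no other charges. Send $\Lambda$ unit batches from the first source, then $T$ from the second. Staying at the second center costs $\Lambda$.

For large $\Lambda$, both algorithms start at the first center and never leave it. OLM permits a move only if its cost is at most a fixed multiple of that slot's non-migration cost at the destination. This cost is zero whenever the second center is preferable. RFHC with lookahead $l$ can save at most $l+1$ within a frame, which is less than the cost of moving. Both pay $T$, and $T/\Lambda$ is unbounded.

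This example is consistent with the theorems of [1], whose input-dependent bounds become infinite on it. On inputs where the centers have similar costs, those bounds can be smaller than the entries of Table I.

## IX. Concluding Remarks

For metric latencies and distance-proportional migration, we have determined the worst-case ratio for uploading and migrating accumulating data. It is $R_D$ for deterministic algorithms when β ≥ 1/3, and $R_R$ for randomized algorithms when β ≥ 1/10. In these ranges it is optimal to time migrations by the growth of the data alone. A fixed number of slots of lookahead does not help in the worst case.

We have not determined the exact ratios below these thresholds, or the exact constant under arbitrary fixed prices. Our lower bounds use large networks and full retention, so smaller ratios may be possible with few data centers or a short retention window.
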